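# The Minimax Regret of Probably Anytime-Safe Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probably anytime-safe semi-bandit problem of Hou, Tan and Zhong, an agent repeatedly selects at most $K$ of $L$ items. With probability $1-\delta$, none of its $T$ selections may exceed a variance budget. Write $\ell=\ln(1/\delta)$. For instances with variance gap $\Delta$, those authors bound the price of safety above by $K^2L\ell/\Delta^2$ and state a lower bound that is smaller by a factor $K^2$. We show that the minimax regret is

$$
\sqrt{KLT}+\min\Big\{T,\ \ \frac{KL\ell}{\Delta^2},\ \ \frac{KL}{\Delta^2}\ln\Big(e+\frac{T\Delta^2}{KL}\Big)+(KL)^{1/3}T^{2/3}+\frac{K\ell}{\Delta^2}\Big\}
$$

up to constant factors, whenever $\delta$ is at most inverse-polynomial in $T$ and $T\ge K^2L\,\mathrm{polylog}(T/\delta)$. So exactly one of the two missing factors of $K$ can be removed. There is also a $T^{2/3}$ regime, and the earlier lower bound fails for small gaps. When the budget is at least twice the sub-Gaussian parameter, we determine a smaller minimax rate up to logarithmic factors. Its lower bound uses a linear code and shows that a cost of $\min\{T,KL/\Delta^2\}$ remains even for constant $\delta$.

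## 1 Introduction

Marta edits a newsletter with $K$ advertising slots. She sells $K-1$ of them to regular sponsors whose revenue barely fluctuates. The last slot can go to any one of many newcomers, each so volatile that it uses up nearly all of her risk budget. Until she has measured a newcomer's variance, she can try it only by dropping many regulars from that issue.

Marta has three natural plans. She can leave the slot empty. She can vet every newcomer to the required confidence. Or she can run rough trials, pick a favourite, and vet only that one. We prove that she cannot beat the cheapest of these plans. We also prove that, apart from the usual cost of learning the means, no instance of the model of Hou, Tan and Zhong (2023) is harder than hers.

**Literature review.** Hou et al. (2023) introduced the model and the algorithm PASCombUCB. Their Theorem 5.1 gives the asymptotic bound $O(\sqrt{KLT\ln T}+K^2L\ell/\Delta^2)$. Their Theorem 5.2 states the lower bound $\Omega(\sqrt{KLT}+\min\{T,L\ell/\Delta^2\})$, argued on disjoint paths. They ask for the dependence on $K$ to be settled, and suggest that sampling an item several times in a phase may help. We know of no later published improvement. We keep their phases, their optimistic selection among possibly safe solutions, and their Greedy-Split routine.

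Without the constraint, the rate $\sqrt{KLT}$ is known (Kveton et al., 2015). Our indices are of MOSS type (Audibert and Bubeck, 2009; Degenne and Perchet, 2016), as in the semi-bandit algorithm of Ye et al. (2025). One of our safety margins is the Euclidean bonus of Combes et al. (2015).

Rates of order $T^{2/3}$ are familiar when information is costly (Cesa-Bianchi et al., 2006), and Amani et al. (2019) obtain one as an upper bound for safe linear bandits with zero gap. Recent work on baseline-protected semi-bandits (Hu et al., 2026) and on identifying safe policies (Das et al., 2026) does not constrain every selection. Our lower bounds use standard changes of measure (Kaufmann et al., 2016). One of them adapts coset coding from the wiretap channel (Wyner, 1975).

**Main contributions.**

1. We prove the lower bound in the abstract, on Marta's instance (Theorem 4.2).
2. We give an algorithm that attains it without knowing $\Delta$ (Theorem 4.1 and Corollary 4.4).
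3. Marta's budget is barely large enough for one item. For all budgets of at least twice the sub-Gaussian parameter, and $K\ge20$, we show that the minimax rate is
$$
\sqrt{KLT}+\min\Big\{T,\ \frac{L(K+\ell)}{\Delta^2},\ \frac{K(L+\ell)}{\Delta^2}+(KL)^{1/3}T^{2/3}\Big\}
$$
up to a factor $\ln^2T$ (Theorem 4.3 and Corollary 4.4).
4. We show that Theorem 5.2 of Hou et al. cannot hold uniformly in $\Delta$ (Corollary 4.5).

## 2 Problem Setup

A *structure* consists of a downward-closed family $\mathcal A$ of subsets of $[L]$ of size at most $K$, a sub-Gaussian parameter $\sigma^2$, and a budget $b>\sigma^2$. (Hou et al. write $\bar\sigma^2$ for $b$.) Members of $\mathcal A$ are *solutions*. The empty set and all singletons are solutions.

An *instance* $\nu$ gives each item $i$ a $\sigma^2$-sub-Gaussian law on $[0,1]$, with mean $\mu_i$ and variance $\sigma_i^2$. Rewards are independent across items and time. Put $\mu_S=\sum_{i\in S}\mu_i$ and $\sigma_S^2=\sum_{i\in S}\sigma_i^2$. A solution is *safe* if $\sigma_S^2<b$, so singletons are always safe. Let $S^\star$ be a safe solution with the largest mean $\mu^\star$; we do not need it to be unique. The *variance gap* is $\Delta^{\mathrm v}=\min_{S\in\mathcal A}|\sigma_S^2-b|$, which is at most $b$.

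The agent knows the structure, $T$ and $\delta$. At time $t$ it selects $S_t\in\mathcal A$ and observes the reward of each item in $S_t$. Its regret is
$$\mathrm{Reg}=\mathbb E\sum_{t\le T}(\mu^\star-\mu_{S_t}).$$
A policy is *$\delta$-safe* if, on every instance, all of $S_1,\dots,S_T$ are safe with probability at least $1-\delta$. The *minimax regret* is
$$
R^*=\sup_{\text{structures with }b\ge1/8}\ \ \inf_{\delta\text{-safe policies}}\ \ \sup_{\nu:\ \Delta^{\mathrm v}\ge\Delta}\mathrm{Reg}.
$$
Let $R_2^*$ be the same quantity restricted to structures with $b\ge2\sigma^2$. The normalization $b\ge 1/8$ is used only to absorb a start-up term in Corollary 4.4.

Throughout, $K\ge2$, $L\ge2K$, $T\ge KL$ and $\delta,\Delta\in(0,10^{-3}]$. The letters $c,C$ denote positive universal constants that may change from line to line. We write
$$
\ell=\ln\frac1\delta,\qquad H=\frac{KL}{\Delta^2},\qquad \epsilon=\Big(\frac{KL}T\Big)^{1/3},\qquad \Psi=H\ln\Big(e+\frac TH\Big)+T\epsilon+\frac{K\ell}{\Delta^2}.
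$$
Note that $T\epsilon=(KL)^{1/3}T^{2/3}$ lies between $KL$ and $T$.

## 3 The Algorithm: AuditComb

**Statistics.** To *pull* a solution is to select it twice in a row. This gives a *sample* $(W,W')$ of each of its items. From the first $n$ recorded samples of item $i$, let $\hat\mu_{i,n}$ be the average of $W$, and let $\hat\sigma_{i,n}^2$ be the average of $(W-W')^2/2$. Let $N_i$ be the number recorded before the current phase. We drop the subscript $n$ when $n=N_i$. Put
$$
\beta=2\ln\frac T\delta,\qquad \beta'=K\ln T+\ell,\qquad \rho_i=\sqrt{\frac\beta{N_i}},\qquad r(n,D)=\sqrt{\frac{2\ln(e+D/n)}n}.
$$

The algorithm labels each item *light* or *heavy*. Let $k_i=1$ for light items and $k_i=K$ for heavy items, and let $D_i(p)=pK/(Lk_i^2)$. In phase $p$, define
$$
U_i=\hat\mu_i+r(N_i,D_i(p)),\qquad \underline v_i=\big(\hat\sigma_i-r(N_i,D_i(T))\big)_+^2,\qquad \bar v_i=\min\{(\hat\sigma_i+\rho_i)^2,\,3b/4\}.
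$$
For a heavy item, replace $\underline v_i$ by $\max\{\underline v_i,b/2\}$. Only light items use $\bar v_i$. We write $\underline v(S)$ and $\bar v(S)$ for sums over $S$. Observe that $r(N_i,D_i(T))\le\sqrt{2\ln T/N_i}\le\rho_i$.

**The routine Cover.** Given a solution $B$ of light items, put $x=\bar v(B)-b$.

- If $x<0$, return $B$ alone.
- If $0\le x<b/8$, rank the items by decreasing $\bar v_i$ and put $s=\min\{\lfloor|B|/2\rfloor,\lfloor4Kx/b\rfloor+1\}$. Return two sets: $B$ without its first $s$ odd-ranked items, and $B$ without its first $s$ even-ranked items.
- If $x\ge b/8$, use Greedy-Split. Scan the items, and open a new set whenever the next item would bring the current set's $\bar v$-weight to $b$ or more.

**Dynamics.** Let $P_j=2^jK\lceil T\epsilon/K\rceil$ for $j\ge0$. The following procedure is cut off after $T$ time steps.

> **Initialization.** Pull each singleton $\lceil400\beta/b\rceil$ times. Label $i$ heavy if these samples give $\hat\sigma_i>0.8\sqrt b$, and light otherwise. Discard these samples. Pull each singleton once more and record the sample.
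>
> **Phase $p=1,2,\dots$**
>
> 1. Choose $A_p\in\mathcal A$ to maximize $\sum_{i\in A_p}U_i$ subject to $\underline v(A_p)<b$. Let $B_p$ be its set of light items, and compute $\mathcal K_p=\mathrm{Cover}(B_p)$.
> 2. Let $w_p=\min\{2\sum_{i\in A_p}\rho_i,\ (\beta'\sum_{i\in A_p}1/N_i)^{1/2}\}$. If $\sum_{i\in A_p}\hat\sigma_i^2+w_p<b$, the phase is *certified*. Pull $A_p$ and record a sample of each of its items.
> 3. Otherwise the phase is *uncertified*. Pull each set in $\mathcal K_p$ and record the first sample of each item of $B_p$. If $A_p$ has a heavy item $h$, and the number of uncertified phases so far that selected $h$ is a multiple of $K$, also pull $\{h\}$ and record the sample.
> 4. If the number of uncertified phases has just reached $2P_j$, run audit $j$.
>
> **Audit $j$.** Draw $p_j$ uniformly from $\{P_j+1,\dots,2P_j\}$. Pull the sets of $\mathcal K_{p_j}$, $P_j$ times each. If $A_{p_j}$ has a heavy item, pull it alone $P_j/K$ times. Estimate $\sigma^2_{A_{p_j}}$ by the sum $\tilde v$ of the items' variance estimates, using $P_j$ of these fresh samples per light item and $P_j/K$ for the heavy one. Put
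> $$a_j=\sqrt{(K/P_j)\ln(T/(\delta P_j))}.$$
> If $\tilde v+a_j<b$, *accept* and select $A_{p_j}$ until time $T$. Otherwise resume the phases. Audit samples are never recorded.

Step 1 calls the same knapsack-constrained oracle as PASCombUCB. Its constraint allows at most one heavy item in $A_p$.

## 4 Problem-independent Bounds

### 4.1 Upper Bound

**Theorem 4.1.** *AuditComb is $\delta$-safe on every structure. If $\Delta^{\mathrm v}\ge\Delta$, then*
$$
\mathrm{Reg}\le C\Big(\sqrt{KLT}+\min\{T,M_0,\Psi\}+KL\,\Gamma\ln^2\frac T\delta\Big),
$$
*where $\Gamma=\min\{1/\Delta,K/b\}$ and $M_0=H\ln(T/\delta)$. If $b\ge2\sigma^2$, the bound also holds with $M_0=L(K\ln T+\ell)\ln T/\Delta^2$.*

### 4.2 Lower Bounds

Define
$$
\Phi=\sqrt{KLT}+\min\{T,\,H\ell,\,\Psi\},\qquad
\Phi_2=\sqrt{KLT}+\min\Big\{T,\,\frac{L(K+\ell)}{\Delta^2},\,\frac{K(L+\ell)}{\Delta^2}+T\epsilon\Big\}.
$$

**Theorem 4.2.** $R^*\ge c\,\Phi$.

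**Theorem 4.3.** *If $K\ge20$, then $R_2^*\ge c\,\Phi_2$.*

### 4.3 Tightness

**Corollary 4.4.** *If $T\ge K^2L\ln^8(T/\delta)$, then*
$$
c\,\Phi\le R^*\le C\,\frac{\ln(T/\delta)}{\ln(1/\delta)}\,\Phi .
$$
*In particular, $R^*$ is determined up to a constant factor when $\delta\le T^{-\lambda}$ for a fixed $\lambda>0$. If also $K\ge20$, then $c\,\Phi_2\le R_2^*\le C\,\Phi_2\ln^2T$.*

*Proof.* Only the last term of Theorem 4.1 needs attention. Since $\Gamma\le8K$, it is at most $8T$. Since $\Gamma\le1/\Delta$, it is also at most $H+KL\ln^4(T/\delta)\le H+\sqrt{KLT}$. Hence it is at most $C\min\{\Phi,\Phi_2\}$. ∎

The formula for $\Phi$ contains the following regimes. For smaller gaps it rises to $T$.

| Range of $\Delta^2$ | Order of $\Phi$ |
|---|---|
| $\Delta^2\ge\ell\epsilon^{3/2}$ | $\sqrt{KLT}$ |
| $\ell\epsilon^2\le\Delta^2\le\ell\epsilon^{3/2}$ | $KL\ell/\Delta^2$ |
| $(\ln T+\ell/L)\epsilon^2\le\Delta^2\le\ell\epsilon^2$ | $(KL)^{1/3}T^{2/3}$ |

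**Corollary 4.5.** *No lower bound of the form $c\min\{T,L\ell/\Delta^2\}$ holds with a universal $c>0$, even when $K^3=L^2$ and $\delta=1/T$.*

*Proof.* Take $\Delta^2=L\ln T/T$, so that the proposed bound equals $cT$. Then $H=KT/\ln T$ and $K\ell/\Delta^2=KT/L$. For fixed $K$ and $L$, Theorem 4.1 gives $\mathrm{Reg}\le(CK/L+o(1))T$ as $T\to\infty$, uniformly over structures and instances. Now take $K=s^2$ and $L=s^3$ with $s$ large. ∎

The proof of Theorem 5.2 in Hou et al. applies Pinsker's inequality to a count with values in $[0,T]$ as though it took values in $[0,1]$. Corollary 4.5 does not affect the reading of that theorem in which $\Delta$ is fixed and $T\to\infty$.

## 5 Proof Sketch

For the upper bound, the aim is to make an uncertified phase cost $O(1)$ on average. Cover achieves this for light items by dropping only a few of them. A sample of a heavy item can cost $K$, so it is taken once in $K$ phases. This suffices because a safe solution has at most one heavy item. After about $H\ln(T/\delta)$ uncertified phases, everything is certified. If that is too long, an audit ends the search, and only the audited solution is checked at confidence $1-\delta$.

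For Theorem 4.2, the first $\ell/\Delta^2$ trials of each newcomer cost order $K$ each. A policy either pays this for most newcomers or risks missing a good one.

For Theorem 4.3, each block of items hides a binary word and contains a good solution exactly when that word is a codeword. A large dual distance conceals this property until individual items have been measured to accuracy about $\Delta/K$.

Complete proofs follow.

## Appendix A: Auxiliary Results

**Lemma A.1.** *Let $\xi_n$ be either $\hat\mu_{i,n}-\mu_i$ or $\hat\sigma_{i,n}-\sigma_i$, and let $Z(D)=\sup_n(|\xi_n|-r(n,D))_+$. For $m\ge1$ and $x,D,\theta>0$:*

*(a)* $\mathbb P[\exists n\ge m:|\xi_n|\ge x]\le2e^{-2mx^2}$;

*(b)* $\mathbb EZ(D)^2\le C/D$;

*(c)* $\mathbb E\sum_{n\ge1}(|\xi_n|+r(n,D)-\theta)_+\le(C/\theta)\ln(e+D\theta^2)$.

*Proof.* (a) Take i.i.d. variables in $[0,1]$ with mean $u$. By Ville's inequality applied to Chernoff's supermartingale, their average reaches a level $y$ on either side of $u$ at some $n\ge m$ with probability at most $e^{-m\,\mathrm{kl}(y,u)}$. For the mean, use $\mathrm{kl}(y,u)\ge2(y-u)^2$. For the standard deviation, apply $\mathrm{kl}(y,u)\ge(\sqrt y-\sqrt u)^2$ to $(W-W')^2$, whose mean is $2\sigma_i^2$.

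(b) For $m\le n<2m$ we have $r(n,D)^2\ge\ln(e+D/(2m))/m$. Summing (a) over powers of two $m$ gives
$$\mathbb P[Z(D)>x]\le\sum_m2\big(e+D/(2m)\big)^{-2}e^{-2mx^2}.$$
Hence $\mathbb EZ(D)^2\le\sum_m\min\{1/m,4m/D^2\}\le C/D$.

(c) By (a), $\sum_n\mathbb E(|\xi_n|-\theta/2)_+\le\int_{\theta/2}^\infty x^{-2}dx=2/\theta$. Put $\Lambda=\ln(e+D\theta^2)$. Since $r$ decreases in $n$, comparison with an integral and the substitution $n=y/\theta^2$ give
$$
\sum_n\big(r(n,D)-\theta/2\big)_+\le\frac1\theta\int_0^{8\Lambda}\sqrt{\frac{2(\Lambda+(\ln(1/y))_+)}y}\,dy\le\frac{C\Lambda}\theta .\qquad∎
$$

**Lemma A.2.** *The sets returned by Cover have union $B$, and each has $\bar v$-weight below $b$. In the third case there are at most $26x/b$ of them.*

*Proof.* In the second case, the even-ranked items weigh at least $(\bar v(B)-3b/4)/2\ge b/8>x$. There are at most $K/2$ of them, so the first $s$ weigh at least $sb/(4K)$. For either value of $s$, the first $s$ therefore weigh more than $x$. The first $s$ odd-ranked items weigh at least as much, and the two deleted sets are disjoint.

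In the third case, any two consecutive sets together weigh at least $b$. So there are at most $2(b+x)/b+1\le26x/b$ sets. ∎

## Appendix B: Proof of the Upper Bound

### B.1 Good events and safety

By Lemma A.1(a), with probability at least $1-2\delta^4/T^3$, every initial estimate of $\sigma_i$ is within $\sqrt b/20$. Then heavy items have $\sigma_i^2>b/2$ and light items have $\sigma_i^2<3b/4$. We condition on such labels. The complementary event contributes at most $C$ to the regret. If $b\ge2\sigma^2$, no item is heavy.

Draw each item's recorded samples in advance as an i.i.d. sequence. The phases do not depend on the audits. We may therefore continue them for $T$ phases, ignoring acceptance and the horizon, and we call this the *full run*. The actual phases form an initial segment of it.

For $\eta\in\{\delta,1\}$, let $\mathcal E_\eta$ be the event that
$$
|\hat\sigma_{i,n}-\sigma_i|\le\sqrt{\frac{2\ln(T/\eta)}n}
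\quad\text{and}\quad
\Big|\sum_{i\in S}\hat\sigma_{i,n_i}^2-\sigma_S^2\Big|\le\sqrt{\Big(K\ln T+\ln\frac1\eta\Big)\sum_{i\in S}\frac1{n_i}}
$$
for all items $i$, all $S\in\mathcal A$ and all sample sizes up to $T$. Lemma A.1(a) and Hoeffding's inequality give
$$\mathbb P[\mathcal E_\eta^c]\le2LT(\eta/T)^4+2(LT+1)^KT^{-8K}\eta^8\le4\eta^4/T^2.$$

On $\mathcal E_\delta$, we have $\bar v_i\ge\sigma_i^2$ for light items. Since $\hat\sigma_i+\sigma_i\le2$, we also have $|\sum_{i\in A_p}\hat\sigma_i^2-\sigma_{A_p}^2|\le w_p$. So all covering sets and all certified solutions are safe.

In audit $j$, Hoeffding's inequality bounds the probability of an error of $a_j$ or more in a given direction by
$$
e^{-4P_ja_j^2/K}=(\delta P_j/T)^4.\tag{1}
$$
Only audits with $2P_j\le T$ can occur, so these bounds sum to at most $\delta^4$. Adding the three failure probabilities shows that the algorithm is $\delta$-safe.

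From now on assume $\Delta^{\mathrm v}\ge\Delta$. The *cost* of a time step is $(\mu^\star-\mu_{S_t})_+\le K$. We bound the total cost on $\mathcal E_1\subseteq\mathcal E_\delta$. The complement contributes at most $4K/T$.

We will use the following fact twice. If $y\ge\Delta/(6\sqrt b)$, then
$$
Ky/\sqrt b\le1+6K\Gamma y^2.\tag{2}
$$
Indeed, the left side is at most both $1+K^2y^2/b$ and $6Ky^2/\Delta$.

### B.2 Counting phases

Each $A_p$ satisfies $\sum_{i\in A_p}k_i\le2K$, and so does $S^\star$. Also, item $i$ is selected in at most $k_i$ phases with any given value of $N_i$. Hence, for any functions $y_i$ and any $\theta>0$,
$$
\sum_{p\le T}\Big(\sum_{i\in A_p}y_i(N_i)-2\theta\Big)_+\le\sum_ik_i\sum_{n\le T}\Big(y_i(n)-\frac{\theta k_i}K\Big)_+.\tag{3}
$$
We need two estimates of the right side.

- If $y_i(n)\le\sqrt{a/n}$, it is at most $aKL/\theta$, because $\sum_n(\sqrt{a/n}-u)_+\le a/u$.
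- If $y_i(n)=|\xi_{i,n}|+r(n,D_i(P))$, Lemma A.1(c) bounds its expectation by
$$
\frac{CKL}\theta\ln\Big(e+\frac{P\theta^2}{KL}\Big).\tag{4}
$$

Let $X$ count the phases of the full run in which $A_p$ is unsafe. Since $\sigma_i\le1/2$, in such a phase
$$
\Delta\le\sum_{i\in A_p}(\sigma_i^2-\underline v_i)\le\sum_{i\in A_p}\big(|\hat\sigma_i-\sigma_i|+r(N_i,D_i(T))\big).
$$
Apply (3) with $\theta=\Delta/4$. The two estimates give
$$
\mathbb EX\le CH\ln(e+T/H),\qquad\text{and}\qquad X\le CH\ln T\ \text{ on }\mathcal E_1.\tag{5}
$$

On $\mathcal E_1$, an uncertified phase with $A_p$ safe has $w_p\ge\Delta/2$, so $\sum_{i\in A_p}\rho_i\ge\Delta/4$. By (3) with $\theta=\Delta/16$, there are at most $CH\beta$ such phases.

Such a phase also has $\sum_{i\in A_p}1/N_i\ge\Delta^2/(4\beta')$. If no item is heavy, then $\sum_p\sum_{i\in A_p}1/N_i\le L(1+\ln T)$, so there are at most $CL\beta'\ln T/\Delta^2$ such phases. Together with (5), for either definition of $M_0$,
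$$
\text{on }\mathcal E_1\text{, the full run has at most }CM_0\text{ uncertified phases.}\tag{6}
$$

Let $M\le T$ be the number of uncertified phases actually executed. Put
$$P^*=\frac{4K}{\Delta^2}\Big(\ell+\ln\big(e+T\Delta^2/K\big)\Big).$$
Then $a_j\le\Delta/2$ whenever $P_j\ge P^*$. Also $P^*\le4\Psi$, because $\ln(e+Lu)\le L\ln(e+u)$.

Condition on the full run, and let $j^*$ be the first index with $P_{j^*}\ge\max\{8X,P^*\}$. An audit $j\ge j^*$ draws a safe solution with probability at least $7/8$. By (1), it rejects a safe solution with probability at most $1/8$. Thus $M>2P_{j^*+k}$ has conditional probability at most $4^{-(k+1)}$, and the conditional mean of $M$ is at most $4P_{j^*}$. By (5),
$$
\mathbb EM\le C(P_0+\mathbb EX+P^*)\le C\Psi.\tag{7}
$$

### B.3 Regret due to suboptimality

Let $g_p=(\mu^\star-\mu_{A_p})_+$. We first find a large subset of $S^\star$ that satisfies the constraint of Step 1 in every phase.

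Let $z_i$ be the variable $Z(D_i(T))$ of Lemma A.1 for the standard deviation of item $i$. Then $z_i\le1$, and in every phase
$$\underline v_i\le(\sigma_i+z_i)^2\le\sigma_i^2+2z_i.$$
By Lemma A.1(b) and Minkowski's inequality, $\mathbb E(\sum_{i\in S^\star}z_i)^2\le CKL/T$. So, except with probability $C\min\{1,H/T\}$, we have $2\sum_{i\in S^\star}z_i<\Delta$. In that case $S^\star$ itself always satisfies the constraint.

Otherwise, delete the heavy item of $S^\star$, if there is one, and call the rest $B^\star$. Put $\zeta^2=\sum_{i\in B^\star}z_i^2$, so that $\mathbb E\zeta^2\le CL/T$. The weights $(\sigma_i+z_i)^2$ sum over $B^\star$ to at most $(\sqrt{b-\Delta}+\zeta)^2$. If their sum is below $b$, we stop.

If it is not, then $\zeta\ge\Delta/(2\sqrt b)$. Put $u=\zeta/\sqrt b$ and delete the $\lceil2Ku\rceil$ items of largest weight, or all items if there are fewer. The remaining weight is at most $(1-2u)_+(1+u)^2b<b$.

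Let $G$ be the total number of deleted items. By (2),
$$
T\,\mathbb EG\le C(\min\{T,H\}+KL\Gamma).\tag{8}
$$

Let $Z_i^\mu$ be the variable $Z$ of Lemma A.1 for the mean of item $i$. Comparing $A_p$ with the remaining subset of $S^\star$ gives $g_p\le G+e_p$, where
$$
e_p=\sum_{i\in S^\star}Z_i^\mu(D_i(p))+\sum_{i\in A_p}\big(|\hat\mu_i-\mu_i|+r(N_i,D_i(p))\big).
$$
The first sum has mean at most $C\sqrt{KL/p}$. For the second sum and $p\le P$, replace $D_i(p)$ by the larger $D_i(P)$, and apply (3) and (4) with $\theta=\sqrt{KL/P}$. This yields
$$
\mathbb E\sum_{p\le P}e_p\le C\sqrt{KLP}\qquad\text{for all }P\le T.\tag{9}
$$

### B.4 Regret due to safeness-checking

Let $c_p$ be the cost of pulling each set of $\mathcal K_p$ once, and let $x_p=(\bar v(B_p)-b)_+$. In the first two cases of Cover, there are at most two sets, and each omits at most $2+4Kx_p/b$ items of $A_p$. In the third case, Lemma A.2 bounds the number of sets. In all cases,
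$$c_p\le C(g_p+1+Kx_p/b).$$

Put $\varrho_p^2=\sum_{i\in B_p}\rho_i^2$ and $\hat s^2=\sum_{i\in B_p}\hat\sigma_i^2$. Suppose $x_p>0$. The triangle inequality in Euclidean norm gives
$$
\hat s-\varrho_p\le\sqrt{\underline v(B_p)}<\sqrt b<\sqrt{\bar v(B_p)}\le\hat s+\varrho_p.
$$
Hence $x_p\le4\sqrt b\,\varrho_p+4\varrho_p^2$. On $\mathcal E_1$ we also have $|\sigma_{B_p}-\hat s|\le\varrho_p$, so
$$2\varrho_p\ge|\sigma_{B_p}-\sqrt b|\ge\frac{\Delta}{3\sqrt b}.$$
The last step uses the variance gap of $B_p$ and $\Delta\le b$.

Now (2) and $\Gamma\ge1/b$ give, whether or not $x_p>0$,
$$
c_p\le C(g_p+1+K\Gamma\varrho_p^2).\tag{10}
$$
Moreover, $\sum_{p\le T}\varrho_p^2\le L\beta(1+\ln T)\le L\beta^2$.

### B.5 Proof of Theorem 4.1

We add up four costs on $\mathcal E_1$.

*Initialization* costs at most $C(KL+KL\beta/b)\le C(\sqrt{KLT}+KL\Gamma\beta^2)$.

*Phases.* A certified phase costs $2g_p$. An uncertified phase costs $c_p$, apart from its heavy pull. There are at most $M/K$ heavy pulls, and together they cost at most $2M$. By (10), the phases cost at most
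$$
C\Big(\sum_{p\le T}g_p+KL\Gamma\beta^2+M\Big).\tag{11}
$$

*Audits.* Given the full run, and given that audit $j$ starts, its expected cost is at most $2P_j+\sum_{P_j<p\le2P_j}c_p$. These ranges of $p$ are disjoint. The values $P_j$ of the audits that start sum to at most $M$. So (11) also bounds the audits in expectation.

*After acceptance.* The remaining cost is at most $T(G+\sum_{j:2P_j\le T}e_{p_j})$, where we may draw all the $p_j$ in advance. By (9),
$$\sum_j\mathbb Ee_{p_j}\le C\sum_j\sqrt{KL/P_j}\le C\epsilon.$$
By (6), an audit can start on $\mathcal E_1$ only if $T\epsilon\le CM_0$. So this stage contributes at most $T\,\mathbb EG+C\min\{T\epsilon,M_0\}$.

Finally, (6) and (7) give $\mathbb E[M\mathbf 1_{\mathcal E_1}]\le C\min\{T,M_0,\Psi\}$. Both $\min\{T,H\}$ and $\min\{T\epsilon,M_0\}$ are at most $\min\{T,M_0,\Psi\}$. Together with (8) and (9), this proves the theorem. ∎

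## Appendix C: Proofs of the Lower Bounds

### C.1 Preliminaries

**A family of laws.** Let $\nu_{a,v}$ be the law of the average of two independent Bernoulli variables with parameters
$$\tfrac12+a\pm\sqrt{\tfrac14-2v-a^2}.$$
It has mean $\frac12+a$ and variance $v$. By Hoeffding's lemma it is $\frac18$-sub-Gaussian. It is well defined for $a=0$ and $0\le v\le\frac18$, and also on the region
$$0\le a\le\tfrac1{20},\qquad \tfrac1{16}\le v\le\tfrac18-\tfrac{a^2}2.$$
Its masses at $1$ and $0$ are $2v+2a^2\pm a$, and the rest is at $\frac12$. On the region, the two outer masses are at least $0.075$ and the middle mass is at least $0.49$. Bounding KL divergence by $\chi^2$ divergence there gives
$$
\mathrm{KL}(\nu_{a,v},\nu_{a',v'})\le200\big((a-a')^2+(v-v')^2\big).\tag{12}
$$

**Change of measure.** For a set $J$ of items, realize their rewards by a table. Its $n$th row is used the $n$th time the selected solution meets $J$; we call this the $n$th *play* of $J$. Call an event *$n$-determined* if it depends on this table only through its first $n-1$ rows. Two examples are "$J$ is played fewer than $n$ times" and any event about which solutions make up the first $n$ plays of $J$.

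**Lemma C.1.** *Let $\nu,\nu'$ differ only on $J$, with $\sum_{i\in J}\mathrm{KL}(\nu_i,\nu_i')\le\kappa$. Let $\lambda\ge8\ln2$ and $n\le\lceil\lambda/(8\kappa)\rceil$. If $F$ is $n$-determined and $\mathbb P_{\nu'}[F]\le e^{-\lambda}$, then $\mathbb P_\nu[F]\le1/4$.*

*Proof.* By data processing,
$$\lambda\,\mathbb P_\nu[F]-\ln2\le\mathrm{kl}(\mathbb P_\nu[F],\mathbb P_{\nu'}[F])\le(n-1)\kappa\le\lambda/8.\qquad∎$$

**The term $\sqrt{KLT}$.** We use Theorem 5.1 of Auer et al. (2002), in the form given by its proof. For $n\ge2$ arms and $T\ge n$, there is a prior on Bernoulli bandits under which every policy has expected pseudo-regret at least $\sqrt{nT}/20$.

Form $K$ groups of $\lfloor L/K\rfloor$ items, and allow at most one item per group. Leftover items are singleton solutions with reward $0$. Take $\sigma^2=1/4$ and $b=K$, so that every solution is safe with gap more than $\Delta$. Draw the groups independently from this prior. For each group, the observations from the others act only as internal randomization. Summing over groups gives $R^*\ge R_2^*\ge c\sqrt{KLT}$.

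### C.2 Proof of Theorem 4.2

**The structure.** Take $\sigma^2=\frac18$ and $b=\frac18+\Delta$. There are three kinds of item:

- $K-2$ *small* items, each with law $\nu_{0,\,2\Delta/(K-2)}$;
- one *key* item, with law $\nu_{0,4\Delta}$;
- *options* $0,1,\dots,m$, where $m=L-K\ge L/2$.

The solutions are the sets with at most one option.

Call an option *good* if its variance is at most $\frac18-6\Delta$, and *bad* if its variance equals $\frac18-2\Delta$. A solution containing both a bad option and the key has variance at least $b+\Delta$. If every option is good or bad, all other solutions have variance at most $b-\Delta$. Such instances therefore have $\Delta^{\mathrm v}\ge\Delta$.

Call a play of an option *thin* if it omits the key and contains at most half of the small items. A thin play has at most $K/2$ items. If option $j$ had law $\nu_{0,1/8}$, every play of it that is not thin would be unsafe.

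Fix a $\delta$-safe policy. Apply Lemma C.1 with this alternative, $\lambda=\ell$ and $\kappa=7200\Delta^2$. With $n_\delta=\lceil\ell/(8\kappa)\rceil$, we obtain the following.

> $(*)$ If option $j$ has law $\nu_{0,\frac18-6\Delta}$ or $\nu_{0,\frac18-2\Delta}$, then with probability at least $3/4$ all of its first $n_\delta$ plays (as many as occur) are thin.

Let $R>0$ exceed the policy's worst-case regret over instances with $\Delta^{\mathrm v}\ge\Delta$. We prove that
$$
R\ge c\min\{T,K\ell/\Delta^2\},\qquad R\ge c\min\{H\ell,T\epsilon\},\qquad R\ge c\min\{T,H\ell,H\ln(e+T/H)\}.\tag{13}
$$
These three minima sum to at least $\min\{T,H\ell,\Psi\}$, so (13) proves the theorem. We may assume $R\le10^{-5}T$.

**Case 1: vetting one option.** Give option 1 the law $\nu_{0,\frac18-6\Delta}$, and give the other options reward $0$. All solutions are safe and $\mu^\star=K/2$. A step without option 1 loses at least $\frac12$, and a thin play loses at least $K/4\ge\frac12$. By $(*)$,
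$$R\ge\tfrac34\min\{T/2,\,Kn_\delta/4\},$$
which gives the first bound in (13).

**A common argument for the other two cases.** Fix $g\in(0,\frac1{20}]$. Consider the following base instances, each with alternatives indexed by $j\in[m]$. Alternative $j$ changes only option $j$.

| | Option 0 | Options $1,\dots,m$ | Option $j$ in alternative $j$ | KL bound $\kappa$ |
|---|---|---|---|---|
| Case 2 | constant $\frac12$ | $\nu_{0,\frac18-6\Delta}$ | $\nu_{g,\frac18-6\Delta-g^2/2}$ | $201g^2$ |
| Case 3 | constant $\frac12-g$ | $\nu_{0,\frac18-2\Delta}$ | $\nu_{0,\frac18-6\Delta}$ | $3200\Delta^2$ |

In alternative $j$, no solution has mean above $\mu^\star$, and every safe solution without option $j$ loses at least $g$. So, for $n\le T/2$, the probability there that option $j$ is played fewer than $n$ times is at most
$$
e^{-\lambda}:=\delta+\frac{2R}{gT}.
$$

Suppose $\lambda\ge8\ln2$, and put $n=\min\{\lfloor T/2\rfloor,\lceil\lambda/(8\kappa)\rceil\}$. By Lemma C.1, in the base instance option $j$ is played at least $n$ times with probability at least $3/4$. By $(*)$, it therefore has at least $\frac12\min\{n,n_\delta\}$ thin plays in expectation. Each thin play loses at least $K/4-g\ge K/5$.

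In Case 2, no step has negative regret. In Case 3, an unsafe step gains at most $g$, so unsafe steps gain at most $\delta gT$ in total expectation. Summing over $j$,
$$
R+\delta gT\,\mathbf 1\{\text{Case 3}\}\ge cKL\min\{T,\ \lambda/\kappa,\ \ell/\Delta^2\}.\tag{14}
$$

**Case 2: finding the best option.** Take $g=10^3R/T\le0.01$. Then $e^{-\lambda}\le0.003<2^{-8}$. So (14) gives $R\ge cKL\min\{T,\,T^2/R^2,\,\ell/\Delta^2\}$. Solving for $R$ gives the second bound in (13).

**Case 3: finding a good option.** Take $g=\min\{\frac1{20},\frac R{\delta T}\}$. Then $\delta gT\le R$ and
$$e^{-\lambda}\le\max\{3\delta,\,60R/T\}\le0.003.$$
Hence $\lambda\ge\frac12\min\{\ell,\ln(T/R)\}$, and (14) gives $R\ge c\min\{T,H\ell,H\ln(T/R)\}$.

If the last entry is the smallest, then $R/H\ge c$ and
$$\ln(T/H)=\ln(T/R)+\ln(R/H)\le CR/H.$$
Thus $R\ge cH\ln(e+T/H)$, which gives the third bound in (13). ∎

### C.3 Proof of Theorem 4.3

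**Lemma C.2.** *For $K\ge20$, there are a linear code $\mathcal C_0\subset\mathbb F_2^K$ and a different coset $\mathcal C_1$ of it with two properties. Distinct words of $\mathcal C_0\cup\mathcal C_1$ are at distance at least $K/20$. Nonzero words of $\mathcal C_0^\perp$ have weight at least $K/20$.*

*Proof.* Draw $k+1$ uniform vectors, where $k=\lfloor K/2\rfloor$. Let $\mathcal C_0$ be the span of the first $k$, and let $\mathcal C_1$ be its translate by the last. At most $2^{0.3K}$ words have weight below $K/20$; call them *short*.

Some nontrivial combination of the vectors is short with probability at most $2^{k+1-0.7K}$. Some nonzero short word is orthogonal to $\mathcal C_0$ with probability at most $2^{0.3K-k}$. These bounds sum to less than one. ∎

**Lemma C.3.** *Let $Q_0,Q_1$ be laws with total variation distance at most $2^{-40}$. The mixtures of $\bigotimes_iQ_{\theta_i}$ over $\theta$ uniform on $\mathcal C_0$ and over $\theta$ uniform on $\mathcal C_1$ are within $2^{-10}$ in total variation.*

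*Proof.* Put $\bar Q=(Q_0+Q_1)/2$ and write $dQ_y/d\bar Q=1+(-1)^yf$. Under $\bar Q$, the function $f$ has mean zero, and
$$\tau:=\mathbb Ef^2\le\mathbb E|f|\le2^{-40}.$$
With respect to $\bar Q^{\otimes K}$, either mixture has a density of the form
$$\sum_{w\in\mathcal C_0^\perp}\pm\prod_{i:w_i=1}f(x_i).$$
The terms are orthogonal, so its $\chi^2$ divergence from $\bar Q^{\otimes K}$ is
$$\sum_{0\ne w\in\mathcal C_0^\perp}\tau^{|w|}\le2^K\tau^{K/20}\le2^{-K}.$$
Each mixture is therefore within $\frac12 2^{-K/2}$ of $\bar Q^{\otimes K}$. ∎

**The structure.** Take $\sigma^2=\frac18$ and $b=K/16+\Delta$. Form $m=\lfloor L/(2K)\rfloor\ge L/(4K)$ blocks. Block $j$ has the items $(j,i,y)$ for $i\in[K]$ and $y\in\mathbb F_2$. The *full* solutions are
$$S_{j,x}=\{(j,i,x_i):i\in[K]\},\qquad j\in[m],\ x\in\mathcal C_0.$$
The other solutions are their subsets, together with the leftover items as singletons with reward $0$. Fix a $\delta$-safe policy, and let $R$ be its worst-case regret over instances with $\Delta^{\mathrm v}\ge\Delta$.

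Suppose that all items in a block have laws of the form $\nu_{a,1/16}$. Raising each variance by $2\Delta/K$ makes every full solution of that block unsafe. By (12), the total divergence is at most $\kappa=1600\Delta^2/K$. With $n_\delta'=\lceil\ell/(8\kappa)\rceil$, Lemma C.1 gives the following.

> $(**)$ With probability at least $3/4$, none of the first $n_\delta'$ plays of such a block is full.

**Case 1: vetting one block.** Give all items of block 1 the law $\nu_{0,1/16}$, and give all other items reward $0$. Every solution other than a full solution of block 1 loses at least $\frac12$. By $(**)$,
$$R\ge c\min\{T,K\ell/\Delta^2\}.$$

**Hidden words.** In the other two cases, block $j$ hides a word $\theta^j$. Item $(j,i,y)$ has law $\nu_{0,1/16}$ or a perturbed law, according to whether $y=\theta^j_i$. The perturbation changes one parameter by an amount $\gamma$.

Under $\mathbb P_0$, the words are independent and uniform on $\mathcal C_1$. Under $\mathbb P_j$, the word $\theta^j$ is instead uniform on $\mathcal C_0$. Put $n=\lceil c_1/\gamma^2\rceil$, where $c_1=2^{-80}/200$.

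Let $Q_y$ be the law of the first $n-1$ table entries of the two items $(j,i,0)$ and $(j,i,1)$ when $\theta^j_i=y$. By (12) and Pinsker's inequality, $Q_0$ and $Q_1$ are within $2^{-40}$. Lemma C.3 then gives
$$
|\mathbb P_j[F]-\mathbb P_0[F]|\le2^{-10}\quad\text{for every event }F\text{ that is }n\text{-determined for block }j.\tag{15}
$$

**Case 2: finding a safe full solution.** Let $\gamma=40\Delta/K$. Item $(j,i,y)$ has law $\nu_{0,1/16}$ if $y=\theta_i^j$, and law $\nu_{0,1/16+\gamma}$ otherwise.

The solution $S_{j,x}$ has variance $b-\Delta$ if $x=\theta^j$. Otherwise its variance is at least $K/16+\gamma K/20=b+\Delta$. A solution that is not full has variance at most $(K-1)/16+40\Delta\le b-\Delta$. So $\Delta^{\mathrm v}\ge\Delta$, and under $\mathbb P_0$ every full solution is unsafe.

Put $t=\min\{T,\lceil mn/4\rceil\}$. Under $\mathbb P_0$, some block $j$ is played at most $n/4$ times in expectation before time $t$. Let $F$ be the event that this block is played fewer than $n$ times before time $t$, and that none of $S_1,\dots,S_t$ is full. This event is $n$-determined. By Markov's inequality and safety, $\mathbb P_0[F]\ge\frac34-\delta$. Hence $\mathbb P_j[F]\ge\frac12$ by (15).

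Under $\mathbb P_j$ we have $\mu^\star=K/2$, and no step has negative regret. On $F$, each of the first $t$ steps loses at least $\frac12$. Therefore
$$R\ge t/4\ge c\min\{T,H\}.$$

**Case 3: finding the best block.** Let $\gamma=\epsilon/K\le\frac1{20}$. Item $(j,i,y)$ has law $\nu_{\gamma,1/16}$ if $y=\theta_i^j$, and law $\nu_{0,1/16}$ otherwise. All solutions are safe and $\Delta^{\mathrm v}=\Delta$. Note that $1/\gamma^2=(K/L)T\epsilon\le T/2$.

Suppose first that, under $\mathbb P_0$, some block $j$ is played fewer than $n$ times with probability at least $\frac12$. By (15), this has probability at least $\frac14$ under $\mathbb P_j$. There $\mu^\star=K/2+\gamma K$, and every solution outside block $j$ loses at least $\gamma K/20=\epsilon/20$. So $R\ge T\epsilon/160$.

Otherwise, apply $(**)$ conditionally on the hidden words. Under $\mathbb P_0$, each block has, with probability at least $\frac14$, at least $\min\{n,n_\delta'\}$ plays that are not full. Each such play loses at least $\frac12$, since it can be safely extended by an item of mean at least $\frac12$. So $R\ge m\min\{n,n_\delta'\}/8$. In either case,
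$$R\ge c\min\{T\epsilon,\,L\ell/\Delta^2\}.$$

The three minima from Cases 1–3 sum to at least $\Phi_2-\sqrt{KLT}$. With Appendix C.1, this proves the theorem. ∎

## Appendix D: Additional Discussion

Three gaps remain. When $\delta$ is larger than every inverse power of $T$, our bounds on $R^*$ differ by the factor $\ln(T/\delta)/\ln(1/\delta)$. Our bounds on $R_2^*$ differ by $\ln^2T$. For horizons shorter than those of Corollary 4.4, the start-up term of Theorem 4.1 may dominate, and we do not claim that it is sharp.
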